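\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\newcommand{\pa}{\partial}
\newcommand{\mH}{{\mathcal H}}
\newcommand{\mW}{{\mathcal W}}
\newcommand{\bff}{{\bf f}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A Short Proof of Exact Controllability on a Ring with Two Attached Edges
and Delta-Prime Vertex Conditions, with an Endpoint Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The wave equation with an edgewise continuous potential is considered on a ring
with sides of lengths $l_2\ge l_3$ and two attached edges of lengths $l_1,l_4$.
Delta-prime conditions hold at the junctions, and one control acts at each end
of the first edge. Avdonin, Edward and Leugering stated that this system is
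exactly controllable in any time $T\ge 2\max\{l_1+l_2,l_3+l_4\}$. We give a short
proof for all such $T$ other than $T=2(l_1+l_2)$. At that time we prove
controllability up to a multiple of one explicit state. The exception cannot be
removed: for unit lengths, zero potential and $T=4$, this state is not reachable.

\section{Introduction}

Boundary control of waves on trees is a classical subject, see \cite{LLS},
\cite{DZ}, \cite{Li}. When the graph has a cycle, interior controls are needed as
well. For Kirchhoff--Neumann conditions, exact controllability by boundary and
interior vertex controls was established in \cite{AZ}, \cite{AEZ}, \cite{AE};
distributed controls are studied in \cite{ADJL}. The case of delta-prime
conditions on a ring with two attached edges is due to Avdonin, Edward and
Leugering \cite{AEL}. They represent the solution on each edge by a series of
reflected waves with integral kernels. They then solve a shape control problem
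and a velocity control problem by iteration in time and Volterra equations, and
join the two by the method of moments. We know of no other proof of their
theorem.

The present paper replaces this construction by two estimates along
characteristics, one for a single edge and one for the cycle. Both concern
classical solutions only, and the potential enters them as an error term. The
controls are then supplied by the Riesz representation theorem.

The argument also shows that the theorem of \cite{AEL} needs a correction. As
stated there, it is false at the single time $T=2(l_1+l_2)$ for some graphs. We
prove it at all the other times it covers, show that at most one dimension is
lost at the exceptional time, and give an example where the loss occurs. Our
references to \cite{AEL} are to the arXiv version of October 2022; we have not
compared it with the journal text.

The general tools are not new. Duality between control and observation is that
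of \cite{DR}, \cite{Lions}. Lemma \ref{side} is a version of the sidewise energy
estimate used for networks in \cite{LLS}, \cite{DZ}. Norms with exponential
weights in both space and time are familiar for first order hyperbolic systems,
see for instance \cite{CN}. From \cite{AEL} we take the control time, the idea of
working from the middle of the time interval, and the idea of reaching the far
edge from the interior control through the shorter side of the ring.

\section{Problem statement}

Let $\Omega$ be the graph in Figure 1. Its edges $e_1(v_1,v_2)$, $e_2(v_2,v_3)$,
$e_3(v_2,v_3)$, $e_4(v_3,v_4)$ are identified with intervals $(0,l_j)$, the first
named vertex being $x=0$. As in \cite{AEL}, we assume
$$l_2\ge l_3 .$$
A subscript $j$ means restriction to $e_j$, and $\pa y_j(v)$ is the derivative
along $e_j$ directed away from $v$. The potential $q$ is real, with
$q_j\in C[0,l_j]$. All functions are taken real; complex targets follow by
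linearity.

\begin{figure}[h]
\centering
\begin{tikzpicture}
\draw (0,0) -- node[above]{$e_1$} (2,0);
\draw (2,0) to[bend left=70] node[above]{$e_2$} (4.5,0);
\draw (2,0) to[bend right=30] node[below]{$e_3$} (4.5,0);
\draw (4.5,0) -- node[above]{$e_4$} (6.5,0);
\foreach \x/\n in {0/1,2/2,4.5/3,6.5/4}
  {\fill (\x,0) circle (1.5pt); \node[below] at (\x,-0.1) {$v_\n$};}
\end{tikzpicture}
\caption{The graph $\Omega$. The controls act at $v_1$ and $v_2$.}
\end{figure}

The control system is
\begin{gather}
u_{tt}-u_{xx}+qu=0 \ \text{ on each edge},\qquad u(\cdot,0)=u_t(\cdot,0)=0,
\label{eq}\\
u_1(v_1,t)=f_1(t),\qquad u_4(v_4,t)=0,\label{bc}\\
\pa u_1=\pa u_2-f_2(t)=\pa u_3,\qquad u_1+u_2+u_3=0\qquad\text{at }v_2,\label{v2}\\
\pa u_2=\pa u_3=\pa u_4,\qquad u_2+u_3+u_4=0\qquad\text{at }v_3.\label{v3}
\end{gather}
Let $\mH=L^2(\Omega)$, with inner product $\la\cdot,\cdot\ra$. Let $\mH^1_0$
consist of the $y\in\bigoplus_{j=1}^4H^1(0,l_j)$ that vanish at $v_1,v_4$ and
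whose three values at each of $v_2,v_3$ sum to zero. We write $\|\phi\|$ for the
norm of a state $\phi=(\phi^1,\phi^2)\in\mH^1_0\times\mH$, and $\|\bff\|$ for the
norm of a control $\bff=(f_1,f_2)\in H^1_0(0,T)\times L^2(0,T)$. We say that
$\bff$ \emph{reaches} $\phi$ if $(u,u_t)(\cdot,T)=\phi$.

The form $\int_\Omega(y_x^2+qy^2)\,dx$ on $\mH_0^1$ defines the self-adjoint
operator $-\pa_x^2+q$ with conditions \eqref{bc}--\eqref{v3} for $\bff=0$. Since
$\mH^1_0$ is compactly embedded in $\mH$, this operator has an orthonormal basis
of eigenfunctions $\varphi_n$, with eigenvalues $\lambda_n$, and each $\varphi_n$
is $C^2$ on the closed edges. As in \cite{AEL}, the solution $u$ is determined by
its Fourier coefficients, for which Green's formula gives
\begin{equation}\label{coef}
\Big(\frac{d^2}{dt^2}+\lambda_n\Big)\la u,\varphi_n\ra
=f_1(t)\,\pa(\varphi_n)_1(v_1)-f_2(t)\,(\varphi_n)_2(v_2).
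\end{equation}
A \emph{free solution} is a solution with $\bff=0$ and arbitrary data in
$\mH^1_0\times\mH$. By the spectral theorem, free evolution is bounded on this
space, uniformly on bounded time intervals and in both time directions. Finally,
let $\chi\in\mH^1_0$ equal $1$ on $e_2$, $-1$ on $e_3$, and $0$ on $e_1$ and $e_4$.

\begin{thm}\label{main}
Let $l_2\ge l_3$, $T_*=\max\{l_1+l_2,\,l_3+l_4\}$ and $T\ge 2T_*$. Put
$\delta=T-2(l_1+l_2)\ge0$. There is a constant $C$, depending only on $q$ and the
$l_j$, such that the following holds for every $\phi\in\mH^1_0\times\mH$.

a) If $\delta>0$, some $\bff\in H^1_0(0,T)\times L^2(0,T)$ reaches $\phi$ and
satisfies
\begin{equation}\label{cost}
\|\bff\|\le C(1+\delta^{-1/2})\|\phi\| .
\end{equation}

b) If $\delta=0$, let $Z$ be the state at time $T$ of the free solution whose
state at time $T/2$ is $(\chi,0)$. There are $\bff\in H^1_0(0,T)\times L^2(0,T)$
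and $\kappa\in\mathbb R$ such that $\bff$ reaches $\phi+\kappa Z$ and
$\|\bff\|+|\kappa|\le C\|\phi\|$.
\end{thm}

Theorem 1 of \cite{AEL} asserts that every $\phi$ is reached, with
$\|\bff\|\le C\|\phi\|$, for all $T\ge2T_*$. If $l_3+l_4>l_1+l_2$, this is exactly
part a), because $\delta\ge2(l_3+l_4-l_1-l_2)$. If $l_3+l_4\le l_1+l_2$, part a)
covers every $T>2T_*$, with a constant that grows as $T$ decreases to $2T_*$. In
this second case the full assertion holds if and only if the one state $Z$ is
reachable at time $2T_*$. Indeed, one then subtracts $\kappa$ times a control for
$Z$ in part b), and for larger $T$ one starts with an interval of zero control.
The next result shows that $Z$ need not be reachable, and that the factor
$\delta^{-1/2}$ cannot be improved in general.

\begin{thm}\label{ex}
Let $q=0$ and $l_1=l_2=l_3=l_4=1$, so that $2T_*=4$, and let $4\le T\le6$. If
$\bff\in H^1_0(0,T)\times L^2(0,T)$ reaches $(\chi,0)$, then
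$$1\le C\sqrt{T-4}\;\|\bff\|$$
with an absolute constant $C$. In particular, $Z=(\chi,0)$ is not reachable at
time $T=4$.
\end{thm}

In Section 3.1 we write free solutions as a first order system. Sections 3.2 and
3.3 contain the estimates for an interval and for the cycle. Theorem \ref{main}
is proven in Section 3.4 and Theorem \ref{ex} in Section 3.5.

\section{Proofs.}

In proving Theorem \ref{main} we may assume $T\le 2T_*+1$, since otherwise we
keep the control zero until time $T-2T_*-1$. The letter $C$ then denotes
constants depending only on $q$ and the $l_j$. In Sections 3.1--3.4 we put
$\tau=T/2$ and shift the time interval to $(-\tau,\tau)$. We write $\|g\|_s$ for
the norm in $L^2(-s,s)$, and abbreviate a function $g(x,\cdot)$ of time to $g(x)$.

\subsection{Free solutions in first order form.}

Let $\mW$ be the space of finite sums $w=\sum\mu_n(t)\varphi_n(x)$ with
$\mu_n''+\lambda_n\mu_n=0$. These are classical free solutions. For $w\in\mW$
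define, on each edge,
$$p_j(x,t)=c_j+\int_0^x\pa_tw_j(y,0)\,dy+\int_0^t\pa_xw_j(x,s)\,ds,\qquad
r(x,t)=-q(x)\int_0^tw(x,s)\,ds,$$
so that $p_t=w_x$ and $p_x=w_t-r$. The derivatives $\pa w_j$ agree at each
junction, so the constants $c_1,\dots,c_4$ can be chosen in turn, and uniquely,
to give
\begin{equation}\label{p}
\int_{-\tau}^\tau p_1(0,t)\,dt=0,\qquad -p_1(l_1)=p_2(0)=p_3(0),\qquad
p_4(0)=-p_3(l_3).
\end{equation}
Then $p$ depends linearly on $w$. The remaining condition, which closes the
cycle, holds only up to a constant $c=c(w)$, found by setting $t=0$:
\begin{equation}\label{c}
p_2(l_2)-p_3(l_3)=c,\qquad c=\la\chi,w_t(\cdot,0)\ra .
\end{equation}
Put $a=w+p$, $b=w-p$ and $U=(a,b)$. Then $a_t-a_x=b_t+b_x=r$. Hence, for $x,z$ on
the same edge,
\begin{equation}\label{char}
\begin{aligned}
a(x,t)&=a(z,t+x-z)+\int_x^z r(y,t+x-y)\,dy,\\
b(x,t)&=b(z,t-x+z)+\int_z^x r(y,t-x+y)\,dy .
\end{aligned}
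\end{equation}
We denote by $E_j$ the norm of $U_j(\cdot,0)$ in $L^2(0,l_j)$.

\subsection{Estimate for the interval.}

\begin{lem}\label{side}
If $l_j\le s\le\tau$, then $E_j+\|U_j(l_j)\|_{s-l_j}\le C\|U_j(0)\|_s$.
\end{lem}

\noindent Proof: Let $F(x)=\|U_j(x)\|_{s-x}$. By the Cauchy--Schwarz inequality,
$\|r_j(y)\|_{s-y}\le CF(y)$. Take $z=0$ in \eqref{char} and apply Minkowski's
inequality, first in $t$ for fixed $x$, and then in $x$ for $t=0$. This gives
$$F(x)\le CF(0)+C\int_0^xF(y)\,dy,\qquad E_j\le CF(0)+C\int_0^{l_j}F(y)\,dy .$$
By Gronwall's inequality $F(x)\le CF(0)$, and the lemma follows. $\Box$

\subsection{Estimate for the cycle.}

\begin{lem}\label{cycle}
Let $D=E_1+E_2+E_3+\|w_2(0)\|_\tau+|c|$. Then $\|U_4(0)\|_{\tau-l_3}\le CD$.
\end{lem}

\noindent Proof: Replacing $w(x,t)$ by $w(x,-t)$ replaces $p(x,t)$ by $-p(x,-t)$
and leaves $D$ unchanged. So it suffices to treat $t>0$, and in this proof all
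functions of time are replaced by zero for $t<0$. For $\gamma\ge1$, to be chosen
later, put
$$[g]_\sigma=\Big(\int_{-\infty}^\sigma e^{2\gamma(\sigma-t)}|g(t)|^2dt\Big)^{1/2}.$$
For $d\ge0$ we have
\begin{equation}\label{wt}
[g(\cdot-d)]_\sigma=[g]_{\sigma-d}\le e^{-\gamma d}[g]_\sigma,\qquad
\Big[\int_0^{\,\cdot}g\Big]_\sigma\le\frac1\gamma\,[g]_\sigma ,
\end{equation}
where the second formula follows by integrating the first in $d$. Define
$$\sigma_1(x)=\tau,\qquad \sigma_j(x)=\tau-\frac{l_3}{l_j}\,x\quad(j=2,3),\qquad
M=\max_{j\le3}\ \max_{0\le x\le l_j}\ [U_j(x)]_{\sigma_j(x)}<\infty .$$
Each $\sigma_j$ is $1$-Lipschitz, because $l_2\ge l_3$. For numbers $X,Y$, write
$X\approx Y$ if $|X-Y|\le C(e^{\gamma\tau}D+M/\gamma)$ with $C$ independent of
$\gamma$. Note that $e^{-\gamma d}M\approx0$ for each fixed $d>0$. We will show
that $M\approx0$.

\medskip\noindent{\bf Step 1.} We claim that for $j\le3$ and $0\le x\le l_j$,
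\begin{equation}\label{tr}
[a_j(x)]_{\sigma_j(x)}\approx[a_j(l_j)]_{\sigma_j(x)-(l_j-x)},\qquad
[b_j(x)]_{\sigma_j(x)}\approx[b_j(0)]_{\sigma_j(x)-x}.
\end{equation}
Follow the characteristic backward until it meets the end of the edge or the line
$t=0$. By \eqref{char}, for $t>0$,
$$a_j(x,t)=a_j(l_j,t-(l_j-x))+a_j(x+t,0)+\int_x^{l_j}r_j(y,t-(y-x))\,dy,$$
where the middle term is read as zero if $x+t>l_j$. The norm
$[\,\cdot\,]_{\sigma_j(x)}$ of this term is at most $e^{\gamma\tau}E_j$. By
\eqref{wt}, that of the integrand is
$$[r_j(y)]_{\sigma_j(x)-|x-y|}\le[r_j(y)]_{\sigma_j(y)}\le CM/\gamma .$$
This proves the claim for $a_j$, and the proof for $b_j$ is the same with the
ends of the edge exchanged.

Take $x=l_j$ in the second relation of \eqref{tr}, and $j=1$, $x=0$ in the first.
In both cases the right side is at most $e^{-\gamma l_j}M$. Since $w_1(0)=0$, we
obtain
\begin{equation}\label{b}
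[b_j(l_j)]_{\sigma_j(l_j)}\approx0\quad(j=1,2,3),\qquad
[b_1(0)]_\tau=[a_1(0)]_\tau\approx0 .
\end{equation}

\medskip\noindent{\bf Step 2.} We now go once around the cycle. By \eqref{p}, the
waves arriving at $v_2$ are
\begin{equation}\label{in}
b_1(l_1)=w_1(l_1)+p_2(0),\qquad a_2(0)=w_2(0)+p_2(0),\qquad a_3(0)=w_3(0)+p_2(0).
\end{equation}
From \eqref{c}, and from \eqref{in} with $w_1(l_1)+w_2(0)+w_3(0)=0$, we get
$$a_2(l_2)-a_3(l_3)=b_2(l_2)-b_3(l_3)+2c,\qquad
a_3(0)-2a_2(0)=-b_1(l_1)-3w_2(0).$$
By \eqref{b} and the definition of $D$, the right sides have norms $\approx0$,
taken with $\sigma=\tau-l_3$ and $\sigma=\tau$ respectively. Using these two
identities alternately with \eqref{tr} at $x=0$, we find
\begin{equation}\label{loop}
[a_2(l_2)]_{\tau-l_3}\approx[a_3(l_3)]_{\tau-l_3}\approx[a_3(0)]_\tau
\approx2[a_2(0)]_\tau\approx2[a_2(l_2)]_{\tau-l_2}.
\end{equation}
If $l_2=l_3$, the last number is twice the first. If $l_2>l_3$, it is at most
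$2e^{-\gamma(l_2-l_3)}M$. In either case all five numbers are $\approx0$.

\medskip\noindent{\bf Step 3.} The three waves \eqref{in} now have norms
$[\,\cdot\,]_\tau\approx0$, and their sum is $3p_2(0)$. Subtracting $2p_2(0)$ from
them gives $a_1(l_1)$, $b_2(0)$, $b_3(0)$, so these too have norms $\approx0$.
Together with \eqref{b} and \eqref{loop}, this shows that
$$[a_j(l_j)]_{\sigma_j(l_j)}\approx0,\qquad [b_j(0)]_\tau\approx0,\qquad j=1,2,3.$$
These numbers bound the right sides in \eqref{tr} for every $x$. Therefore
$M\le C(e^{\gamma\tau}D+M/\gamma)$. Choosing $\gamma=2C+1$, we get $M\le CD$ with
a new constant. Finally, $w_4(0)=-w_2(l_2)-w_3(l_3)$ and $p_4(0)=-p_3(l_3)$, so
the norm of $U_4(0)$ in $L^2(0,\tau-l_3)$ is at most $CM$. $\Box$

\subsection{Proof of Theorem \ref{main}}

For $w\in\mW$ define the observation
$Ow=(p_1(0),w_2(0))\in L^2(-\tau,\tau)\times L^2(-\tau,\tau)$.

\medskip\noindent{\bf Step 1.} Since $w_1(0)=0$, Lemma \ref{side} on $e_1$ gives
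$E_1+\|U_1(l_1)\|_{\tau-l_1}\le C\|Ow\|$. By the vertex conditions at $v_2$, the
components of $U_2(0)$ and $U_3(0)$ are fixed linear combinations of $w_2(0)$ and
the components of $U_1(l_1)$. So Lemma \ref{side} on $e_2$ and $e_3$, with
$s=\tau-l_1\ge l_2\ge l_3$, yields
\begin{equation}\label{near}
E_1+E_2+E_3\le C\|Ow\|,\qquad
\sqrt\delta\,|c|=\|p_2(l_2)-p_3(l_3)\|_{\tau-l_1-l_2}\le C\|Ow\| .
\end{equation}
Now Lemma \ref{side} on $e_4$, with $s=\tau-l_3\ge l_4$, and Lemma \ref{cycle} give
\begin{equation}\label{obs}
E_1+E_2+E_3+E_4\le C(\|Ow\|+|c|).
\end{equation}

\medskip\noindent{\bf Step 2.} Write $\{y,w\}=\la y_t,w\ra-\la y,w_t\ra$. If $y$
is a free solution, this does not depend on time. The values of $\{y,w\}$ at
$t=\tau$, for all $w\in\mW$, determine the Fourier coefficients of the state of
$y$ at that time. For the controlled solution, which is at rest at $t=-\tau$,
equation \eqref{coef} and an integration by parts using $f_1(\pm\tau)=0$ give
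\begin{equation}\label{dual}
\{u,w\}\big|_{t=\tau}=\int_{-\tau}^\tau\big(f_1\,\pa_xw_1(0)-f_2\,w_2(0)\big)dt
=-\int_{-\tau}^\tau\big(f_1'\,p_1(0)+f_2\,w_2(0)\big)dt .
\end{equation}
Let $\psi$ be the free solution with state $\phi$ at time $\tau$. At $t=0$ we have
$w_t=p_x$. Integrating by parts in $x$, and using \eqref{p}, \eqref{c} and
$\psi(\cdot,0)\in\mH^1_0$, we obtain
$$\{\psi,w\}=\big(\la\psi_t,w\ra+\la\psi_x,p\ra\big)\big|_{t=0}-c\,\psi_2(l_2,0).$$
Hence, by \eqref{obs},
\begin{equation}\label{bound}
|\{\psi,w\}|\le C\|\phi\|\,(\|Ow\|+|c|),\qquad w\in\mW .
\end{equation}

\medskip\noindent{\bf Step 3.} Let $\delta>0$. By \eqref{near} and \eqref{bound},
$Ow\mapsto\{\psi,w\}$ is a well defined linear functional on $O\mW$, of norm at
most $C(1+\delta^{-1/2})\|\phi\|$. By the Riesz theorem it is represented by a
pair $(g_1,g_2)$ of the same norm in the closure of $O\mW$. By \eqref{p}, $g_1$
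has mean zero. Thus
\begin{equation}\label{f}
f_1(t)=-\int_{-\tau}^tg_1(s)\,ds,\qquad f_2=-g_2
\end{equation}
is a control in $H^1_0\times L^2$ satisfying \eqref{cost}. By \eqref{dual},
$\{u,w\}=\{\psi,w\}$ at $t=\tau$ for all $w\in\mW$. So $\bff$ reaches $\phi$, which
proves a).

If $\delta=0$, apply the same argument to the functional
$(Ow,c)\mapsto\{\psi,w\}$, using \eqref{bound} alone. It is represented by a
triple $(g_1,g_2,\kappa)$ of norm at most $C\|\phi\|$, and the control \eqref{f}
gives $\{u,w\}=\{\psi,w\}-\kappa c$ at $t=\tau$. By \eqref{c}, $c=-\{\zeta,w\}$,
where $\zeta$ is the free solution with state $(\chi,0)$ at $t=0$. So $\bff$
reaches $\phi+\kappa Z$, which proves b). $\Box$

\subsection{Proof of Theorem \ref{ex}}

We return to the time interval $(0,T)$ and write $T=4+2\varepsilon$, with
$0\le\varepsilon\le1$. For a vertex $v$ of $e_j$, put
$G_j(v,t)=\int_0^t\pa u_j(v,s)\,ds$. Call $u_j+G_j$ the arriving wave at $v$, and
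$u_j-G_j$ the departing wave. By d'Alembert's formula, nothing arrives for
$t\le1$, and the wave departing from one end of an edge at time $t$ arrives at the
other end at time $t+1$. Conditions \eqref{bc}--\eqref{v3} express the departing
waves as fixed linear combinations of the arriving waves, $f_1(t)$ and
$\int_0^tf_2$. These rules construct the solution step by step, and show that all
the waves are continuous.

Write $X\sim Y$ if $|X-Y|\le C\sqrt\varepsilon\,\|\bff\|$. We have
$f_1(\varepsilon)\sim0$ and $\int_0^\varepsilon f_2\sim0$. So all waves departing
at time $\varepsilon$, and hence all waves arriving at time $1+\varepsilon$, are
$\sim0$.

Consider the time $1+\varepsilon$. At $v_4$ the departing wave is minus the
arriving one, so it is $\sim0$. At $v_2$ we have $G_j\sim-u_j$, so the departing
waves are $\sim2u_j$. Moreover, $G_1=G_3$ gives $u_1\sim u_3$, and then
$u_1+u_2+u_3=0$ gives $u_2+2u_3\sim0$.

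These waves arrive at $v_3$ at time $2+\varepsilon=T/2$. There $G_2=G_3=G_4=:G$,
so $(u_2+G)+2(u_3+G)\sim0$ and $u_4+G\sim0$. Eliminating $G$, we get
\begin{equation}\label{rel}
(u_2+2u_3-3u_4)(v_3,T/2)\sim0 .
\end{equation}
Now suppose that $\bff$ reaches $(\chi,0)$. Since $q=0$, the function $\chi$ is a
stationary free solution. Therefore $u(\cdot,T-t)-\chi$ solves
\eqref{eq}--\eqref{v3} with the control $\bff(T-t)$, and it also satisfies
\eqref{rel}. Subtracting the two relations gives
$(\chi_2+2\chi_3-3\chi_4)(v_3)\sim0$. The left side equals $-1$, so
$1\le C\sqrt\varepsilon\,\|\bff\|$. $\Box$

\medskip\noindent{\bf Remark.}
For $\varepsilon=0$, relation \eqref{rel} is an equality satisfied by every shape
attained at time $T_*=2$. So the shape control statement, Theorem 2a) of
\cite{AEL}, also fails for this graph at $T=T_*$. The gap is in Step 2 of Section
3.3 there. A Neumann input at $v_2$ acting on $e_j$ for a time $l_j$ produces only
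shapes that vanish at $v_3$. The shapes required in that step on $e_2$ and $e_3$
are known only to have opposite values at $v_3$, as is the case for $\chi$.

\begin{thebibliography}{99}

\bibitem{ADJL} K. Ammari, A. Duca, R. Joly and K. Le Balc'h, The graph geometric
control condition, arXiv:2503.18864.

\bibitem{AE} S. Avdonin and J. Edward, Exact controllability for wave equation on
general metric graphs with non-smooth controls, {\it Appl. Math. Optim.} {\bf 92}
(2025), no. 2; arXiv:2301.10269.

\bibitem{AEL} S. Avdonin, J. Edward and G. Leugering, Exact controllability for
the wave equation on a graph with cycle and delta-prime vertex conditions,
arXiv:2210.03790. Journal version: {\it Evol. Equ. Control Theory} {\bf 12}
(2023), 1542--1558.

\bibitem{AEZ} S. Avdonin, J. Edward and Y. Zhao, Shape, velocity, and exact
controllability for the wave equation on a graph with cycle, {\it Algebra i
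Analiz} {\bf 35} (2023), no. 1, 3--32.

\bibitem{AZ} S. Avdonin and Y. Zhao, Exact controllability of the wave equation
on graphs, {\it Appl. Math. Optim.} {\bf 85} (2022).

\bibitem{CN} J.-M. Coron and H.-M. Nguyen, Lyapunov functions and finite time
stabilization in optimal time for homogeneous linear and quasilinear hyperbolic
systems, arXiv:2007.04104.

\bibitem{DZ} R. D\'ager and E. Zuazua, {\it Wave Propagation, Observation and
Control in 1-d Flexible Multi-structures}, Springer, Berlin, 2006.

\bibitem{DR} S. Dolecki and D. L. Russell, A general theory of observation and
control, {\it SIAM J. Control Optim.} {\bf 15} (1977), 185--220.

\bibitem{LLS} J. E. Lagnese, G. Leugering and E. J. P. G. Schmidt, {\it Modeling,
Analysis and Control of Dynamic Elastic Multi-Link Structures}, Birkh\"auser,
Boston, 1994.

\bibitem{Li} T. Li, {\it Controllability and Observability for Quasilinear
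Hyperbolic Systems}, AIMS Series on Applied Mathematics 3, 2010.

\bibitem{Lions} J.-L. Lions, Exact controllability, stabilization and
perturbations for distributed systems, {\it SIAM Rev.} {\bf 30} (1988), 1--68.

\end{thebibliography}

\end{document}
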